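# Marginal Analysis of Recurrent Gap Times under Bounded Follow-up and a Stage-Invariant Frailty Link

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When follow-up is bounded and dependence is unrestricted, the marginal cumulative incidence functions of the second and later gap times are not identifiable. Existing remedies tie the margins together or specify a parametric dependence model. We assume instead that gaps and causes are independent across stages given an arbitrary frailty, which acts on each margin through an unknown link common to all stages. Each margin is an unknown continuous, strictly increasing function.

Under a positivity condition on short gaps, the only obstruction to identification is a self-similarity of the link near zero. Without it, any follow-up window identifies every later cumulative incidence function up to the level reached by the first. With it, identification fails for all sufficiently short windows. Under a regularity condition at zero, self-similarity means that short gaps of the same type are quasi-independent, and otherwise the margins are identified on the whole window.

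For smooth laws that are not self-similar, we construct a bandwidth-free estimator that converges at rate $n^{1/2}$ to a Gaussian process on compact intervals of positive times below that level. The bootstrap is valid. We also give a confidence band with finite-sample coverage throughout the model and width $O_p(n^{-1/2})$ at these laws.

***Keywords***: Bootstrap; Competing risks; Cumulative incidence function; Exchangeability; Frailty; Gap times; Identifiability; Induced dependent censoring

# Chapter 1 Introduction

## 1.1 Motivation

Li (2014) studied dialysis patients with recurrent shunt thrombosis of two types. A central question was whether the waiting time for each type changes from one recurrence to the next. The estimated incidence of non-acute thrombosis fell over the first three stages, which was read as improvement.

However, 1168 of the 2886 patients had no observed recurrence. A patient whose first gap exceeds the longest possible follow-up never starts an observable second gap, and no weighting of other patients can stand in for that patient. Weighted estimates can therefore fall from stage to stage even when all gaps have the same distribution. We ask when the later margins can be recovered without a parametric model for the margins or for the dependence.

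## 1.2 Quantities of Interest

Let $T_j\in(0,\infty]$ be the $j$th gap, $\Delta_j\in\{1,\dots,K\}$ its cause, and $Y_j=T_1+\dots+T_j$. The targets are the cumulative incidence function (CIF)

$$F_k^{(j)}(t)=\Pr(T_j\le t,\Delta_j=k),$$

the survival function $S^{(j)}=1-\sum_kF_k^{(j)}$, and the cumulative cause-specific hazard $\Lambda_k^{(j)}(t)=\int_0^tF_k^{(j)}(du)/S^{(j)}(u-)$.

## 1.3 Observed Data and the Identification Problem

Each of $n$ independent and identically distributed patients is followed until a time $C$, which is always observed and is independent of the process. Write $G(t)=\Pr(C\ge t)$ and fix $\tau>0$ with $G(\tau)>0$. The data determine the law of the history on $[0,\tau]$. If $C\le\tau$, they contain no further information about the process. In particular, with $x_l=(k_l,t_l)$, they determine

$$H_m(x_1,\dots,x_m)=\Pr(T_l\le t_l,\ \Delta_l=k_l,\ l\le m),\qquad t_1+\dots+t_m\le\tau .$$

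With $\hat G(t)=n^{-1}\sum_iI(C_i\ge t)$, the inverse probability of censoring weighted (IPCW) estimator is

$$\hat H_m(x_1,\dots,x_m)=n^{-1}\sum_{i=1}^n\frac{I(T_{il}\le t_l,\ \Delta_{il}=k_l,\ l\le m;\ Y_{im}\le C_i)}{\hat G(Y_{im})}.\tag{1}$$

Thus $F_k^{(1)}$ is estimable on $[0,\tau]$. For $j\ge2$, weighting recovers only $\Pr\{T_j\le t,\Delta_j=k,G(Y_j)>0\}$. When $C$ is bounded, this can fall short of $F_k^{(j)}(t)$ at every $t>0$.

Call two laws *$\tau$-equivalent* if they give the history on $[0,\tau]$ the same distribution. A quantity is *identified* at a law $P$ if it has the same value under every $\tau$-equivalent law in the model.

## 1.4 Outline

Chapter 2 reviews earlier work. Chapter 3 states the model and its conditions, gives the identification results (Theorems 1–3), and constructs the estimator. Chapter 4 gives its limit theory under smoothness conditions and a finite-sample confidence band (Theorems 4 and 5). Chapter 5 checks the conditions in examples, and Chapter 6 concludes. Proofs are in Appendix A.

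# Chapter 2 Literature Review

## 2.1 Gap Times with Unrestricted Dependence

Wang & Wells (1998) and Lin, Sun & Ying (1999) used weighting to estimate the joint law of successive gaps within the follow-up period. Schaubel & Cai (2004) avoided the unidentified margin by conditioning on the previous event having occurred by a fixed time. Li (2014) extended the weighted estimators to competing risks. None of these methods recovers a later margin when earlier events can fall beyond the support of $C$.

## 2.2 Gap Times with Common Margins or Parametric Dependence

Wang & Chang (1999) allow an arbitrary frailty but require identically distributed gaps, which excludes the stage effect of interest here. Lawless & Yilmaz (2011) and Barthel et al. (2019) allow different margins and use parametric copula families. Cheng & Fine (2012) link cumulative incidence functions through a frailty, and Li (2014) simulates from their construction. Our model keeps the arbitrary frailty of Wang & Chang, frees the margins, and leaves the link of Cheng & Fine unspecified.

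## 2.3 Multiple-Spell and Panel Models

Honoré (1993) identifies the mixed proportional hazards model with spell-specific baselines, and Abbring & van den Berg (2003) treat competing risks. Botosaru, Muris & Pendakur (2023) and Ishihara (2020) identify unknown time-varying transformations in panel models. These results use a distribution in which every subject contributes each spell or period. Here the later spells of the slowest subjects are missing altogether.

We borrow three ideas. Reflection symmetry in truncated panel data was used by Honoré (1992) for a finite-dimensional shift. Turning a distributional symmetry into an almost sure identity, by showing that a square has mean zero, is a standard device for exchangeable sequences (Kingman, 1972). The estimator follows the minimum distance approach of Pakes & Pollard (1989). To our knowledge, the characterization of identifiability below is new, as is the fact that it supplies the rank condition needed for root-$n$ estimation.

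# Chapter 3 Identification and the Proposed Estimators

## 3.1 The Model

Let $\mathcal M_\tau$ be the set of laws satisfying the following two conditions.

(a) Every $F_k^{(j)}$ is continuous and strictly increasing on $[0,\tau]$.

(b) There is a latent variable $W$, with values in any measurable space, given which the pairs $(T_j,\Delta_j)$, $j\ge1$, are independent and

$$\Pr(T_j\le t,\Delta_j=k\mid W)=B_k\{F_k^{(j)}(t)\},\qquad 0\le t\le\tau.\tag{2}$$

Here the *link* $B_k(u)=B_k(u,W)\in[0,1]$ is jointly measurable, nondecreasing in $u$, and free of $j$.

The link is defined on the interval of levels occurring in (2), and $EB_k(u)=u$. Both the link and the law of $W$ are unknown.

For finite gaps with continuous margins and $K=1$, de Finetti's theorem gives (b) whenever the ranks $F^{(j)}(T_j)$ form an exchangeable sequence. For $K=2$ the same holds with the rank defined as $F_1^{(j)}(T_j)$ if $\Delta_j=1$ and as $1-F_2^{(j)}(T_j)$ if $\Delta_j=2$. The shape and the total mass of each CIF may thus change with the stage.

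The next condition is imposed on the true law only, and not on the laws that compete with it.

(c) There is an event $\Omega_0$ such that $\{B_k(u)>0\}=\Omega_0$ almost surely, for every $k$ and $u>0$.

Condition (c) allows an immune fraction. It requires that every other patient can have arbitrarily short gaps of each type.

**Definition.** The link is *self-similar* if there are $\epsilon>0$, a variable $A=A(W)\in(0,1]$, and nonrandom functions $\psi_k$ with $\psi_k(u)<u$ such that

$$B_k\{\psi_k(u)\}=A\,B_k(u)\quad\text{a.s., for all }k\text{ and }0<u\le\epsilon.\tag{3}$$

Under (3), slowing every patient's clock has the same effect on short gaps as removing each patient with probability $1-A$.

## 3.2 Identification of the Cumulative Incidence Functions

**Theorem 1.** *Let $P\in\mathcal M_\tau$ satisfy (c).*

*(i) If its link is not self-similar, then $\min\{F_k^{(j)}(t),F_k^{(1)}(\tau)\}$ is identified in $\mathcal M_\tau$ for all $j$, $k$ and $t\le\tau$.*

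*(ii) If its link is self-similar, then for every sufficiently small $\tau'>0$ there is a $\tau'$-equivalent law in $\mathcal M_{\tau'}$, satisfying (c), whose CIFs are strictly smaller than $F_k^{(j)}(t)$ for all $j\ge2$, all $k$ and $0<t\le\tau'$.*

Part (i) also applies to each shorter window. Hence the margins are identified up to the first-stage level from every window if and only if the link is not self-similar. No smoothness, moment or completeness condition is needed.

One further condition removes the level restriction and makes the exception observable.

(d) As $u\downarrow0$, $B_k(u)/u\to\lambda_k$ in $L^p$ for every finite $p$. Each $\lambda_k$ is almost surely positive, and $Ee^{c\lambda_1}<\infty$ for some $c>0$.

Condition (d) implies (c) with $\Pr(\Omega_0)=1$.

**Theorem 2.** *Let $P\in\mathcal M_\tau$ satisfy (d). Its link is self-similar if and only if, for every $k$, the function $H_2\{(k,s),(k,t)\}$ is a function of $s$ times a function of $t$ near the origin. If this factorization fails for some $k$, then*

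$$\Pr(T_l\le t_l,\ \Delta_l=k_l,\ l\in\mathcal J)$$

*is identified for every finite set $\mathcal J$ of stages whenever $\sum_{l\in\mathcal J}t_l\le\tau$. In particular, every $F_k^{(j)}$ is identified on $[0,\tau]$.*

Independence is among the exceptions. It identifies the margins when it is assumed, but a short window cannot confirm it. Within $\mathcal M_\tau$, the margins are determined by the observable dependence between gaps.

## 3.3 Identification from Two Gaps

Some studies have only two successive gaps, possibly with negative dependence. In this section $K=1$, and we replace (b) by the assumption that $(T_1,T_2)$ has a symmetric copula $Q$. We keep (a) for $j=1,2$.

Say that $Q$ is *Archimedean near the origin* if $Q(u,v)=g\{\alpha(u)\alpha(v)\}$ there, for analytic $g$ and $\alpha$ with $g(0)=\alpha(0)=0$ and $\alpha'(0)>0$. Note that $Q$ couples the distribution functions, not the survival functions.

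**Theorem 3.** *Suppose that the true copula gives positive mass to every nondegenerate rectangle and is real analytic at the origin, with positive density there. If it is not Archimedean near the origin, then $\min\{F^{(2)}(t),F^{(1)}(\tau)\}$, $t\le\tau$, is identified in this model. If it is Archimedean near the origin, then for all sufficiently small $\tau$ no value $F^{(2)}(t)$, $0<t\le\tau$, is identified.*

## 3.4 Estimation of the Marginal Functions

Return to $\mathcal M_\tau$. Fix $j\ge2$ and put $m=\max(j,5)$. Choose a length $a\in(0,\tau/m]$, not depending on $n$, and let $\tau_a=\tau-(m-1)a$.

Write $H(x,y;z)$ for $H_m$ with argument $x$ at stage 1, $y$ at stage $j$, and $z$ at the other $m-2$ stages. The times in $z$ lie in $(0,a]$. The symbol $z=*$ means that these times all equal $a$ and their causes are summed over. For $0<\theta<a$ and $0\le s,t\le\tau_a$, define the observable contrast

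$$\Gamma_z(\theta;k,s,t)=H\{(k,s),(1,a-\theta);z\}-H\{(1,\theta),(k,t);z\}.\tag{4}$$

Let $\theta_0$ be the unique solution of $F_1^{(1)}(\theta)=F_1^{(j)}(a-\theta)$. We call it the *anchor*. At $\theta_0$, every contrast (4) has the sign of $F_k^{(1)}(s)-F_k^{(j)}(t)$. One scalar therefore matches the stage-$j$ curves to the first-stage curves.

To find this scalar, we make the two groups of patients in (4) equally large and then compare their other gaps. Let $\hat\Gamma_z$ be (4) computed from (1), and let $\hat F_k^{(1)}(t)=\hat H_1(k,t)$.

*Step* 1: For each $\theta$ and each $x=(k,r)$ with $0<r\le a$, put

$$\hat\sigma=\inf\{s\in[0,r]:\hat\Gamma_*(\theta;k,s,r-s)\ge0\},\qquad \hat R(\theta)(x,z)=\hat\Gamma_z(\theta;k,\hat\sigma,r-\hat\sigma).$$

*Step* 2: Let $\|\cdot\|$ be the $L^2$ norm under the uniform distribution of $(x,z)$. Choose $\hat\theta\in(0,a)$ to minimize, to within $1/n$,

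$$n\|\hat R(\theta)\|^2-\log\{\theta(a-\theta)/a^2\}.\tag{5}$$

The logarithm excludes the endpoints, where the contrasts can vanish trivially.

*Step* 3: With $\inf\emptyset=\tau_a$, set

$$\hat F_k^{(j)}(t)=\hat F_k^{(1)}\big(\inf\{s\in[0,\tau_a]:\hat\Gamma_*(\hat\theta;k,s,t)\ge0\}\big).\tag{6}$$

The estimator (6) is a nondecreasing step function. Substituting it in the formulas of Section 1.2 gives $\hat S^{(j)}$ and $\hat\Lambda_k^{(j)}$. Neither the link nor the frailty distribution is estimated.

# Chapter 4 Asymptotic Theory and Bootstrap Inference

## 4.1 Weak Convergence and Bootstrap Validity

We use two more conditions. The second concerns an interval $J=[t_1,t_2]$.

(e) Each $F_k^{(1)}$ and $F_k^{(j)}$ has a positive continuous derivative on $(0,\tau)$. On the interior of its domain, $u\mapsto B_k(u)$ is continuously differentiable in $L^2(P)$, with derivative $b_k(u)$.

(f) $t_2\le\tau_a$ and $F_k^{(j)}(t_2)<F_k^{(1)}(\tau_a)$ for all $k$. Either $t_1>0$, or $t_1=0$ and each $b_k(u)$ has an $L^1$ limit as $u\downarrow0$.

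Any $t_2<\tau$ with $F_k^{(j)}(t_2)<F_k^{(1)}(\tau)$ for all $k$ is allowed once $a$ is small enough.

**Theorem 4.** *Let $P\in\mathcal M_\tau$ satisfy (c), (e) and (f), with a link that is not self-similar. Then the processes $n^{1/2}(\hat F_k^{(j)}-F_k^{(j)})$, $k\le K$, converge jointly in $\ell^\infty(J)$ to mean-zero Gaussian processes with continuous paths. The bootstrap that resamples patients estimates the limit law consistently in probability. The same conclusions hold for $\hat S^{(j)}$ and for the increments of $\hat\Lambda_k^{(j)}$ over $(t_1,t]$. They hold jointly for any finite set of stages satisfying the conditions.*

No separate rank condition is assumed. Whenever the limit is nondegenerate, bootstrap quantiles of its supremum give confidence bands and tests of equality between stages.

## 4.2 Confidence Bands Valid throughout the Model

Theorem 4 concerns a fixed law, and it gives no guarantee at a self-similar link or uniformly near one. The following band does.

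Write $H=(H_1,H_m)$, and let $\|\cdot\|_\infty$ be the supremum over arguments with total time at most $\tau$. Let $\tilde H$ be the unweighted empirical version from the $N$ patients with $C_i\ge\tau$.

Kiefer (1961) showed that an empirical distribution function in dimension $d$ satisfies $\Pr(N^{1/2}\|F_N-F\|_\infty>x)\le c_de^{-x^2}$, where $c_d$ depends only on $d$. A union bound over the causes gives a constant $c_\alpha$, depending only on $(\alpha,m,K)$, such that $\|\tilde H-H\|_\infty\le c_\alpha N^{-1/2}$ with probability at least $1-\alpha$. Using primes for quantities under another law $P'$, define the band as the envelope of

$$\{F_k'^{(j)}:\ P'\in\mathcal M_\tau,\ \|H'-\tilde H\|_\infty\le c_\alpha N^{-1/2}\}.\tag{7}$$

**Theorem 5.** *The band (7) has simultaneous coverage at least $1-\alpha$ for every $n$ and every $P\in\mathcal M_\tau$. If $P$ satisfies the assumptions of Theorem 4, there is a finite constant $L$ such that*

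$$\max_k\sup_{t\in J}|F_k'^{(j)}(t)-F_k^{(j)}(t)|\le L\,\|H'-H\|_\infty\quad\text{for all }P'\in\mathcal M_\tau.\tag{8}$$

*The width of the band on $J$ is then $O_p(n^{-1/2})$.*

# Chapter 5 Examples

## 5.1 Proportional Hazards Frailty

Let $K=1$, and let the stage-$j$ hazard be $W$ times a stage-specific baseline, where $W>0$ is nondegenerate. Then $B(u)=1-e^{-W\chi(u)}$, where $Ee^{-W\chi(u)}=1-u$.

Iterating (3) would give $x_i\downarrow0$ with $1-e^{-Wx_i}=A^i(1-e^{-Wx_0})$. Take two values $w\ne w'$ outside the exceptional null set. The ratio $(1-e^{-wx_i})/(1-e^{-w'x_i})$ is geometric in $i$ and tends to $w/w'$, so it equals $w/w'$. This is impossible, because $(1-e^{-wx})/w$ is strictly decreasing in $w$.

The link is therefore never self-similar. It satisfies (c) and the link part of (e) without any moment condition. It satisfies (d) if $W$ has an exponential moment, as a gamma frailty does.

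## 5.2 The Gaussian Copula

For a common correlation in $(0,1)$, we have $B(u)=\Phi\{x(u)+W\}$, with $W$ normal and $x(u)$ increasing. Applying (3) twice would give $x_0>x_1>x_2$ with

$$\log\Phi(x_0+w)+\log\Phi(x_2+w)=2\log\Phi(x_1+w)\quad\text{for all }w.$$

As $w\to\infty$, the term in $x_2$ dominates the other two. So the link is not self-similar.

## 5.3 The Simulation Design of Li (2014)

In that design, with association parameter $\nu>1$ and a gamma frailty,

$$B_1(u)=\exp\{W(1-u^{1-\nu})\},\qquad B_2(u)=5\{1-B_1(4/5)\}u.$$

Each cause alone satisfies (3). However, the first forces $A=e^{-cW}$ with $c>0$, and the second forces $A$ to be constant. The link is not self-similar, so here the competing risk is what secures identification. The independent design has $B_k(u)=u$ and is self-similar.

# Chapter 6 Conclusions

Under a stage-invariant frailty link and positivity near zero, self-similarity is the only obstacle to recovering later margins, up to the first-stage level, from an arbitrarily short window. When it is absent and the law is smooth, the margins can be estimated at the parametric rate on the intervals in (f).

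Stage invariance of the link is a substantive assumption, and conditions (a) and (c) exclude refractory periods. We give no rate for the part of Theorem 2 above the first-stage level, and we do not claim efficiency. The estimator relies on patients with $\max(j,5)$ observed recurrences, and its finite-sample behavior has not been studied numerically.

# APPENDIX

## Appendix A.1 Identification of the Anchor

In this section $P\in\mathcal M_\tau$ satisfies (c), and its link is not self-similar. Since $EB_k(u)=u$ and $B_k$ vanishes off $\Omega_0$,

$$u\mapsto E\{B_k(u)X\}\ \text{ is continuous and strictly increasing}\tag{A1}$$

for every bounded $X\ge0$ that is positive on $\Omega_0$.

Let $g_z=\prod_{l\ne1,j}B_{k_l}\{F_{k_l}^{(l)}(t_l)\}$, and let $g_*$ be the corresponding sum over causes. Then $0\le g_z\le g_*\le1$. Put $U_0=B_1\{F_1^{(1)}(\theta)\}$ and $V_0=B_1\{F_1^{(j)}(a-\theta)\}$. Conditional independence gives

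$$\Gamma_z(\theta;k,s,t)=E\big(\big[B_k\{F_k^{(1)}(s)\}V_0-U_0B_k\{F_k^{(j)}(t)\}\big]g_z\big).\tag{A2}$$

At $\theta_0$ we have $U_0=V_0=:B_0$. With $M_k(u)=E\{B_k(u)B_0g_*\}$, it follows that

$$\Gamma_*(\theta_0;k,s,t)=M_k\{F_k^{(1)}(s)\}-M_k\{F_k^{(j)}(t)\}.\tag{A3}$$

For $x=(k,r)$, write $\gamma_z(\theta,s)=\Gamma_z(\theta;k,s,r-s)$. By (A1), $\gamma_*$ is strictly increasing in $s$, negative at $0$ and positive at $r$. Its unique root $\sigma(\theta,x)\in(0,r)$ is continuous in $(\theta,r)$. Define the continuous function $R(\theta)(x,z)=\gamma_z(\theta,\sigma)$.

With $t=r-s$, the square bracket in (A2) is nondecreasing in $s$. Since $g_z\le g_*$,

$$|R(\theta)(x,z)-\gamma_z(\theta,s)|\le|\gamma_*(\theta,s)|,\qquad0\le s\le r.\tag{A4}$$

Let $\epsilon_0=\min_{k,\,l\le m}F_k^{(l)}(a)$. Call $B_k(w)$ a *small factor* if $0<w\le\epsilon_0$. Every product of $m-2$ small factors equals some $g_z$. Call $x=(k,r)$ *small* if $F_k^{(1)}(r)$ and $F_k^{(j)}(r)$ are less than $\epsilon_0$.

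**Lemma 1.** *$\|R(\theta)\|=0$ if and only if $\theta=\theta_0$.*

*Proof.* At $\theta_0$, (A3) gives $F_k^{(1)}(\sigma)=F_k^{(j)}(r-\sigma)$. So $R(\theta_0)=0$ by (A2).

Conversely, suppose $\|R(\theta)\|=0$. By continuity, $R(\theta)$ vanishes everywhere. Put

$$u_x=F_k^{(1)}(\sigma),\quad v_x=F_k^{(j)}(r-\sigma),\quad U_x=B_k(u_x),\quad V_x=B_k(v_x).$$

Then $U_xV_0-U_0V_x$ is orthogonal to every product of $m-2$ small factors. For small $x$ and $y$, let $D=U_xV_y-U_yV_x$. We have

$$V_0D=(U_xV_0-U_0V_x)V_y-(U_yV_0-U_0V_y)V_x.$$

Multiply by $D\,B_1(\epsilon_0)^{m-5}$ and take expectations. Each bracket is then multiplied by a linear combination of products of $m-2$ small factors. Hence $E\{V_0D^2B_1(\epsilon_0)^{m-5}\}=0$, and $D=0$ almost surely by (c).

Thus on $\Omega_0$ the ratio $A=V_x/U_x$ is almost surely the same for any two small $x$. Set $A=1$ elsewhere. Suppose $v_x<u_x$ for one small $x$. Then $0<A\le1$, and $A<1$ on a part of $\Omega_0$ of positive probability. So $v_y=E(AU_y)<u_y$ for every small $y$. For each cause, $u_y$ is continuous and tends to zero with $r$, so its values cover an interval $(0,\epsilon]$. This is (3), a contradiction. The case $v_x>u_x$ is the same with $U$ and $V$ exchanged.

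Therefore $U_x=V_x$ for small $x$, and $E\{U_x(V_0-U_0)g_*\}=0$. By (A1), $F_1^{(1)}(\theta)=F_1^{(j)}(a-\theta)$. ∎

**Lemma 2.** *Assume also (e). Then $R(\theta)(x,z)$ is continuously differentiable in $\theta$, with derivative bounded uniformly in $(x,z)$ and locally uniformly in $\theta$. Its derivative $\dot R$ at $\theta_0$ satisfies $\|\dot R\|>0$. For every compact $\Theta\subset(0,a)$ there is $c>0$ with*

$$\|R(\theta)\|\ge c\,|\theta-\theta_0|,\qquad\theta\in\Theta.\tag{A5}$$

*Proof.* The variable $b_k(u)$ is nonnegative, has mean one, and vanishes off $\Omega_0$. Hence $\gamma_z$ is continuously differentiable on $(0,a)\times(0,r)$, with $\partial_s\gamma_*>0$ and

$$p:=\partial_s\gamma_z/\partial_s\gamma_*\in[0,1].$$

The implicit function theorem gives $\partial_\theta R=\partial_\theta\gamma_z-p\,\partial_\theta\gamma_*$. Write $f$ for the derivative of $F$. Both $\theta$-derivatives on the right are bounded in absolute value by $f_1^{(1)}(\theta)+f_1^{(j)}(a-\theta)$. This proves the first claim. By dominated convergence, $R$ is also differentiable in the norm $\|\cdot\|$.

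At $\theta_0$ we have $u_x=v_x$. Write $B_x$ and $b_x$ for $B_k$ and $b_k$ at this level, and $b_0$ for $b_1$ at the anchor level. Differentiating (A2) along $s=\sigma(\theta,x)$ gives

$$\dot R(x,z)=E(\dot D_xg_z),\qquad \dot D_x=\eta_xb_xB_0-\eta_0b_0B_x,$$

where $\eta_x=\partial_\theta(u_x-v_x)$ and $\eta_0=f_1^{(1)}(\theta_0)+f_1^{(j)}(a-\theta_0)>0$. The equation defining $\sigma$ gives $E(\dot D_xg_*)=0$. So

$$\eta_x=\eta_0\,E(b_0B_xg_*)/E(b_xB_0g_*)$$

is positive and continuous in $r$, and $\dot R$ is continuous.

Suppose $\|\dot R\|=0$. Then every $\dot D_x$ is orthogonal to all products of $m-2$ small factors. For small $x$ and $y$, put $D=\eta_xb_xB_y-\eta_yb_yB_x$. Since $B_0D=\dot D_xB_y-\dot D_yB_x$, the variable $B_0D$ is orthogonal to all products of $m-3$ small factors. Difference quotients show that $D$ is an $L^2$ limit of linear combinations of products of two small factors. Hence $E\{B_0D^2B_1(\epsilon_0)^{m-5}\}=0$, and $D=0$.

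It follows that $\zeta=\eta_xb_x/B_x\in[0,\infty)$ is almost surely the same on $\Omega_0$ for any two small $x$. Set $\zeta=0$ elsewhere. The map $r\mapsto u_x$ is continuous and strictly increasing, so we may write $\eta_x=\eta_k(u)$. Then $b_k(u)=\zeta B_k(u)/\eta_k(u)$ almost surely, for each small $u$. Integration and Fubini's theorem give

$$B_k(u)-B_k(v)=\zeta\int_v^uB_k(w)\,dw/\eta_k(w).$$

Outside one null set this holds for all small rational $0<v<u$, and then for all small $0<v<u$ by monotonicity. Solving the equation yields

$$B_k(v)=B_k(u)\exp\Big\{-\zeta\int_v^udw/\eta_k(w)\Big\}.$$

Since $EB_k(v)\to0$ as $v\downarrow0$, the integral diverges at zero. Define $\psi_k(u)<u$ by $\int_{\psi_k(u)}^udw/\eta_k(w)=1$. Then (3) holds with $A=e^{-\zeta}$, a contradiction.

Thus $\|\dot R\|>0$, which gives (A5) near $\theta_0$. Lemma 1 and continuity give it on the rest of $\Theta$. ∎

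## Appendix A.2 Proof of Theorem 1

*(i)* Let $P'\in\mathcal M_\tau$ be $\tau$-equivalent to $P$. The two laws share all $F_k^{(1)}$ on $[0,\tau]$ and all contrasts $\Gamma_z$. Fix $j\ge2$ and $a$, and let $\theta'$ be the anchor of $P'$.

For $x=(k,r)$, let $\sigma'$ solve $F_k'^{(1)}(s)=F_k'^{(j)}(r-s)$. Formula (A2) under $P'$ gives $\gamma_z(\theta',\sigma')=0$ for all $z$, including $*$. Hence $R(\theta')=0$, and $\theta'=\theta_0$ by Lemma 1.

Let $s,t\le\tau_a$ and suppose $F_k^{(1)}(s)>F_k^{(j)}(t)$. Then $\Gamma_*(\theta_0;k,s,t)>0$ by (A1) and (A3). Formula (A3) also holds under $P'$, with a nondecreasing $M_k'$. So $F_k^{(1)}(s)>F_k'^{(j)}(t)$. The same reasoning applies to the reverse inequality. As $s$ varies, we obtain

$$\min\{F_k'^{(j)}(t),F_k^{(1)}(\tau_a)\}=\min\{F_k^{(j)}(t),F_k^{(1)}(\tau_a)\}.$$

Let $a\downarrow0$, and use continuity at $t=\tau$.

*(ii)* Shrink $\epsilon$ in (3) so that $\epsilon\le\min_kF_k^{(1)}(\tau)$. Then $\sum_kB_k(\epsilon)\le1$. Taking expectations in (3) gives $\psi_k(u)=E\{AB_k(u)\}$. Use this formula to extend $\psi_k$ to the whole domain of $B_k$. The extension is continuous and strictly increasing. Also $\psi_k(u)<u$ for all $u>0$, because $u-\psi_k(u)$ is nondecreasing.

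Take any $\tau'$ with $F_k^{(1)}(\tau')\le\psi_k(\epsilon)$ for all $k$. Given $W$, let $Z$ be Bernoulli with mean $A$. Define $P'$ by making the stages independent given $(W,Z)$, with conditional CIFs on $[0,\tau']$ equal to

$$Z\,B_k\big[\psi_k^{-1}\{F_k^{(1)}(t)\}\big]\quad(j=1),\qquad Z\,B_k\{F_k^{(j)}(t)\}\quad(j\ge2).$$

At each stage these sum over $k$ to at most one. Put the remaining mass beyond $\tau'$.

The margins are $F_k'^{(1)}=F_k^{(1)}$ and $F_k'^{(j)}=\psi_k\circ F_k^{(j)}<F_k^{(j)}$ for $j\ge2$. The link is $ZB_k\circ\psi_k^{-1}$ at every stage, and it satisfies (c). Finally, averaging over $Z$ multiplies the first-stage factor by $A$, which by (3) turns it into $B_k\{F_k^{(1)}(t)\}$. Hence, for every $m$, the joint CIFs of the first $m$ stages agree on $[0,\tau']^m$. The two laws are therefore $\tau'$-equivalent. ∎

## Appendix A.3 Proof of Theorem 2

Suppose (3) holds. Then $\psi_k(u)/u\to E(A\lambda_k)$. Dividing (3) by $u$ and passing to the limit gives $E(A\lambda_k)\lambda_k=A\lambda_k$. So $A$ is a constant $c<1$, and $\psi_k(u)=cu$. For small $u$,

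$$B_k(u)=\lim_ic^{-i}B_k(c^iu)=\lambda_ku,$$

and $H_2$ factorizes.

Conversely, factorization gives $[E\{B_k(u)B_k(v)\}]^2=EB_k(u)^2\,EB_k(v)^2$ for small $u$ and $v$. By the equality case of the Cauchy–Schwarz inequality, $B_k(u)/u=B_k(v)/v$. If this holds for every $k$, then (3) holds with $A=1/2$.

Now suppose the link is not self-similar. Let $P'\in\mathcal M_\tau$ be $\tau$-equivalent to $P$, and let $X$ be the indicator of the event in the theorem. By continuity we may assume $\sum_{\mathcal J}t_l<\tau$. Put $q_0=\max\mathcal J$.

By Theorem 1, each margin is the same under $P$ and $P'$ near zero. For each $q\ge q_0$ and all sufficiently small $u$, it follows that

$$E\{B_1(u)^q\}=E'\{B_1'(u)^q\},\qquad E\{XB_1(u)^q\}=E'\{XB_1'(u)^q\}.\tag{A6}$$

Indeed, the first quantity is a value of $H_q$. For the second, require each of the first $q$ stages outside $\mathcal J$ to end from cause 1 by the time its CIF reaches $u$. These stages and $\mathcal J$ form an initial segment, and the total time is less than $\tau$ for small $u$.

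The polynomials divisible by $x^{q_0}$ are dense in $L^2$ of the law of $\lambda_1$. To see this, let $\phi(\lambda_1)\in L^2$ be orthogonal to all of them. With $c$ as in (d), the function $w\mapsto E\{\phi(\lambda_1)\lambda_1^{q_0}e^{w\lambda_1}\}$ is analytic for $\operatorname{Re}w<c/2$, and all its derivatives vanish at zero. Uniqueness of Fourier transforms and $\lambda_1>0$ give $\phi(\lambda_1)=0$.

Given $\varepsilon>0$, choose such a polynomial $\pi$ with $E\{1-\pi(\lambda_1)\}^2<\varepsilon^2$. By (d), the variable $g=\pi\{B_1(u)/u\}$ satisfies $E(1-g)^2<\varepsilon^2$ for small $u$. Let $g'$ be its analogue under $P'$. By (A6), $E'(1-g')^2=E(1-g)^2$ and $E'(Xg')=E(Xg)$. Hence $|EX-E'X|<2\varepsilon$. ∎

## Appendix A.4 Proof of Theorem 3

Take a $\tau$-equivalent law with symmetric copula $Q'$, and put $\psi=F^{(2)}\circ(F'^{(2)})^{-1}$. Near the origin, $Q'(u,v)=Q\{u,\psi(v)\}$. Symmetry of $Q'$ gives

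$$Q\{u,\psi(v)\}=Q\{v,\psi(u)\}.\tag{A7}$$

Write $Q(u,v)=uv\,e(u,v)$, where $e$ is analytic, symmetric and positive near the origin. Let $\alpha(u)=u\,e(u,0)$. Letting $v\downarrow0$ in (A7) shows that $\psi(v)/v$ has a limit $c>0$ and that $\alpha\{\psi(u)\}=c\,\alpha(u)$.

Expand $Q=\sum_{p,q}\beta_{pq}\alpha(u)^p\alpha(v)^q$, where $\beta_{pq}=\beta_{qp}$. Then (A7) gives $\beta_{pq}(c^q-c^p)=0$. If $c\ne1$, only diagonal terms remain, and $Q$ is Archimedean near the origin.

So if $Q$ is not Archimedean near the origin, then $c=1$ and $F'^{(2)}=F^{(2)}$ near zero. Choose small $s_0,t_0>0$ with $F^{(1)}(s_0)=F^{(2)}(t_0)$. The observable contrast $H_2(s,t_0)-H_2(s_0,t)$ has the sign of $F^{(1)}(s)-F^{(2)}(t)$, since $Q$ has full support. When it is nonzero, it also has the sign of $F^{(1)}(s)-F'^{(2)}(t)$. Let $s_0,t_0\downarrow0$ and conclude as in Appendix A.2.

Conversely, let $Q=g\{\alpha(u)\alpha(v)\}$ near the origin, and put $\psi=\alpha^{-1}(\alpha/2)$. On a small square $[0,\epsilon]^2$, the function $Q'(u,v)=Q\{u,\psi(v)\}$ is the distribution function of a symmetric measure with bounded density. For small $\epsilon\le1/2$, its marginal density is at most one.

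Let $\mu$ be Lebesgue measure on $[0,\epsilon]$ minus this marginal. Add the product of $\mu$ with the uniform law on $(\epsilon,1]$, and add its reflection. Spread the remaining mass uniformly on $(\epsilon,1]^2$. The result is a symmetric copula. Combine it with $F^{(1)}$ and a second margin equal to $\psi^{-1}\circ F^{(2)}$ near zero. For small $\tau$ this gives a $\tau$-equivalent law with $F'^{(2)}>F^{(2)}$ on $(0,\tau]$. ∎

## Appendix A.5 Proof of Theorem 4

We first analyze the estimator along a deterministic sequence. Let $H_n=(H_{1,n},H_{m,n})$ consist of distribution functions of finite measures on positive gaps. Suppose that $n^{1/2}(H_n-H)\to h=(h_1,h_m)$ uniformly, with $h$ continuous. A subscript $n$ denotes a quantity of Section 3.4 computed from $H_n$. Let $\Gamma^h_z$ and $\gamma_z^h$ be the contrasts computed from $h$. Put $e_n=\sup|\Gamma_{z,n}-\Gamma_z|=O(n^{-1/2})$, where the supremum includes $z=*$.

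We use the following fact. Let $\phi_n$ be nondecreasing on a compact interval, nonpositive at its left end and nonnegative at its right end. If $\phi$ is continuous, then

$$s_n=\inf\{s:\phi_n(s)\ge0\}\quad\text{satisfies}\quad|\phi(s_n)|\le\sup|\phi_n-\phi|.\tag{A8}$$

This follows by approaching $s_n$ from each side, using the sign condition if $s_n$ is an endpoint.

*Rate for the anchor.* By (A8), $|\gamma_*(\theta,\sigma_n)|\le e_n$. Then (A4) gives

$$\sup_{\theta,x,z}|R_n(\theta)(x,z)-R(\theta)(x,z)|\le2e_n.\tag{A9}$$

The criterion (5) is therefore bounded at $\theta_0$. Both of its terms are nonnegative. So $\theta_n$ stays in a compact subset of $(0,a)$, and $\|R_n(\theta_n)\|=O(n^{-1/2})$. By (A5) and (A9), $n^{1/2}(\theta_n-\theta_0)$ is bounded.

*Limit for the anchor.* Consider any sequence $\vartheta_n$ with $n^{1/2}(\vartheta_n-\theta_0)\to\xi$. Fix $(x,z)$, and write $\sigma=\sigma(\theta_0,x)$ and $\sigma_n=\sigma_n(\vartheta_n,x)$. Uniqueness of the root gives $\sigma_n\to\sigma$. Apply (A8) with $\phi=(\gamma_*+n^{-1/2}\gamma_*^h)(\vartheta_n,\cdot)$, for which the right side of (A8) is $o(n^{-1/2})$. Expansion at $(\theta_0,\sigma)$ gives

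$$n^{1/2}(\sigma_n-\sigma)\to-(\xi\,\partial_\theta\gamma_*+\gamma_*^h)/\partial_s\gamma_*.$$

Consequently

$$n^{1/2}R_n(\vartheta_n)\to\xi\dot R+\rho_h,\qquad\rho_h=(\gamma_z^h-p\,\gamma_*^h)(\theta_0,\sigma).$$

The left side is uniformly bounded, by (A9) and Lemma 2. So the convergence also holds in $\|\cdot\|$. Thus (5) at $\vartheta_n$ tends to $\|\xi\dot R+\rho_h\|^2$ plus a constant. Since $\|\dot R\|>0$, this quadratic has the unique minimizer

$$\xi_h=-\langle\dot R,\rho_h\rangle/\|\dot R\|^2.$$

Comparing $\theta_n$ with $\theta_0+n^{-1/2}\xi_h$ along convergent subsequences shows that $n^{1/2}(\theta_n-\theta_0)\to\xi_h$.

*Limit for the CIF.* By (A2) and (A3), uniformly in $s,t\le\tau_a$,

$$\Gamma_{*,n}(\theta_n;k,s,t)=M_k\{F_k^{(1)}(s)\}-M_k\{F_k^{(j)}(t)\}+n^{-1/2}\omega_h(k,s,t)+o(n^{-1/2}).$$

Here $\omega_h=\xi_h\,\partial_\theta\Gamma_*+\Gamma_*^h$, evaluated at $\theta_0$, is continuous in $(s,t)$.

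For $t\in J$, let $s(t)<\tau_a$ solve $F_k^{(1)}(s)=F_k^{(j)}(t)$, and let $s_n(t)$ be the infimum in (6). By (f), the sign conditions for (A8) hold for all $t\in J$ when $n$ is large. Hence $s_n(t)\to s(t)$ uniformly, and

$$n^{1/2}\big(M_k[F_k^{(1)}\{s_n(t)\}]-M_k\{F_k^{(j)}(t)\}\big)\to-\omega_h\{k,s(t),t\}$$

uniformly. The derivative $\dot M_k(u)=E\{b_k(u)B_0g_*\}$ is continuous and positive near $F_k^{(j)}(J)$. By (f), this includes $u=0$ when $t_1=0$. Adding the error of $H_{1,n}$, we obtain, uniformly on $J$,

$$n^{1/2}\{F_{k,n}^{(j)}(t)-F_k^{(j)}(t)\}\to(\mathcal Lh)_k(t):=h_1\{k,s(t)\}-\frac{\omega_h\{k,s(t),t\}}{\dot M_k\{F_k^{(j)}(t)\}}.\tag{A10}$$

The map $\mathcal L$ is linear and bounded in supremum norm on bounded measurable $h$. It sends continuous functions to continuous functions.

*The empirical process.* Numbered references in the rest of this proof are to van der Vaart & Wellner (1996). Let $f_x$ be the indicator in (1). It vanishes unless $Y_m\le\tau$. The functions $f_x\,w(Y_m)$, with $w$ monotone and bounded by $2/G(\tau)$, form a Donsker class, being products of two uniformly bounded Donsker classes (Theorem 2.7.5 and Example 2.10.8).

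Asymptotic equicontinuity and an expansion of $1/\hat G$ on $[0,\tau]$ show that $\hat H_m$ is asymptotically linear, uniformly in $x$. Its influence function is

$$\frac{f_x}{G(Y_m)}-\int_{\le x}\frac{I(C\ge y)}{G(y)}\,dH_m,$$

where $y$ is the sum of the gap coordinates. These functions form a Donsker class, since the integrals are bounded monotone functions of $C$. By (a), they are continuous in $x$ in $L^2$. The same holds for $\hat H_1$. So $n^{1/2}(\hat H-H)$ converges to a mean-zero Gaussian process $\mathbb G$ with continuous paths.

By Theorem 3.6.1, the same expansion holds for the bootstrap version $\hat H^*$. Thus $n^{1/2}(\hat H^*-\hat H)$ converges conditionally in probability to a copy of $\mathbb G$, and $n^{1/2}(\hat H^*-H)$ converges unconditionally to a continuous Gaussian process. The extended continuous mapping theorem (Theorem 1.11.1), applied to (A10), gives

$$\hat F-F=\mathcal L(\hat H-H)+o_p(n^{-1/2}),\qquad\hat F^*-F=\mathcal L(\hat H^*-H)+o_p(n^{-1/2}).$$

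The first relation proves weak convergence to $\mathcal L\mathbb G$. The difference of the two proves bootstrap validity. Asymptotic linearity gives joint convergence over finitely many stages. Finally, $S^{(j)}(t_2)>0$ by (f). The claims for $\hat S^{(j)}$ and $\hat\Lambda_k^{(j)}$ follow by the delta method (Lemma 3.9.17 and Theorems 3.9.4 and 3.9.11). ∎

## Appendix A.6 Proof of Theorem 5

The true law belongs to the set in (7) with probability at least $1-\alpha$, which proves coverage. The width statement follows from (8), because $N/n\to G(\tau)$.

To prove (8), let $\delta>0$ be any bound on $\|H'-H\|_\infty$. Since CIFs are bounded, it suffices to treat small $\delta$. All $O(\delta)$ terms below are uniform in $P'$.

We first show that the anchor $\theta'$ of $P'$ stays away from $0$ and $a$. Let $\kappa(t)$ be $H_m$ with every cause equal to 1, time $t$ at stage $j$, and time $a$ at the other stages. It is continuous, with $\kappa(0)=0$ and $\kappa(a)>0$. Under $P'$ we have $F_1'^{(l)}(a)\ge\kappa'(a)$ for all $l\le m$, and Jensen's inequality gives $E'B_1'(u)^m\ge u^m$. Since $F_1'^{(j)}(a-\theta')=F_1'^{(1)}(\theta')$,

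$$F_1'^{(1)}(\theta')\ \ge\ \kappa'(a-\theta')\ \ge\ \min\{F_1'^{(1)}(\theta'),\kappa'(a)\}^m.$$

The functions $F_1'^{(1)}$ and $\kappa'$ are within $\delta$ of $F_1^{(1)}$ and $\kappa$. For small $\delta$, the first inequality therefore excludes a fixed neighborhood of $0$, and the second excludes a fixed neighborhood of $a$.

At the point $\sigma'$ of Appendix A.2, all contrasts of $P'$ vanish. So $\gamma_z(\theta',\sigma')=O(\delta)$ for all $x$ and $z$, including $z=*$. By (A4), $\|R(\theta')\|=O(\delta)$. By (A5), $\theta'-\theta_0=O(\delta)$. Hence, uniformly in $s$ and $t$,

$$\Gamma_*'(\theta';k,s,t)=M_k\{F_k^{(1)}(s)\}-M_k\{F_k^{(j)}(t)\}+O(\delta).$$

For $t\in J$, choose $s_\pm$ with $F_k^{(1)}(s_\pm)=F_k^{(j)}(t)\pm c\delta$. The derivative $\dot M_k$ is bounded away from zero near $F_k^{(j)}(J)$. So for a large fixed $c$ and small $\delta$, the contrast is positive at $s_+$ and negative at $s_-$. Formula (A3) under $P'$ then gives

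$$F_k'^{(1)}(s_-)<F_k'^{(j)}(t)<F_k'^{(1)}(s_+).$$

Thus $|F_k'^{(j)}(t)-F_k^{(j)}(t)|\le(c+1)\delta$. If $F_k^{(j)}(t)<c\delta$, so that $s_-$ is undefined, the required lower bound follows from $F_k'^{(j)}(t)\ge0$. ∎
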